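# The Optimal Time Complexity of Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent observes a sub-Gaussian stream and wants to estimate its mean. At each step it may ask one of $A$ agents for its running average. An unknown class of agents shares its mean, and the others are separated from it by a gap. We determine, up to universal constants, the minimax time after which the estimate stays $\epsilon$-accurate with probability $1-\delta$. The result holds for every population size, gap and accuracy, every $\delta\le1/16$, and every guaranteed class size up to $A/2$. Up to a constant, the optimal time never exceeds the guarantee of the ColME algorithm of Asadi, Bellet, Maillard and Tommasi, and it can be as small as the square root of that guarantee. It can also be much shorter than the time needed to identify the class. An anytime version of our algorithm knows neither the gap, the class size nor the accuracy. It loses only an iterated logarithm, and we prove that such a loss is unavoidable.

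## 1 Introduction

A device that collects data slowly can learn faster by borrowing from devices that observe the same phenomenon. Usually it does not know which devices these are, and borrowing from the wrong ones creates bias. Asadi et al. (2022) isolated this difficulty in *online personalized mean estimation*. Each of $A$ agents receives one $\sigma$-sub-Gaussian sample per step and may query the running average of one other agent.

Suppose that $m$ agents have the mean of agent $a$, and that all other means are at distance at least $\Delta$ from it. The ColME algorithm of Asadi et al. identifies the class of $a$ and averages over it. Their main theorem guarantees accuracy $\epsilon$ after
$$\widetilde O\Big(\frac{\sigma^2}{\Delta^2}+A+\frac{\sigma^2}{m\epsilon^2}\Big)$$
steps. When the last term dominates, this nearly matches an oracle that knows the class. To our knowledge, the optimal time was not known outside that regime.

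We find the optimal time, including all logarithmic factors. Let $\lambda=\ln(1/\delta)$. For $m\le A/2$ and $\delta\le 1/16$, it is of order
$$1+\min\Big\{\frac{\sigma^2\lambda}{\epsilon^2},\ \ \frac{\sigma^2}{\Delta^2}\Big(\lambda+\frac{\ln^2\min(R,N)}{\ln N}\Big)+\frac{\sigma^2\lambda}{m\epsilon^2}+\frac\sigma\epsilon\sqrt{\frac{A\lambda}m}+A\min\Big(1,\frac\lambda m\Big)\Big\},$$
where $R=\max\{e,A\Delta/(m\epsilon)\}$ and $N=\max\{e,\min(A,\sigma^2/\Delta^2)\}$.

This formula improves on ColME in two ways. First, the agent need not visit the whole population, which can reduce the time from $A$ to $\sqrt A$. Second, it need not identify its class, even among the agents it visits. Identification by confidence intervals costs a factor $\ln N$ in the gap term, whereas estimation costs only $\ln^2\min(R,N)/\ln N$. The latter can stay bounded while the speed-up over local estimation tends to infinity.

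Our algorithm achieves this by querying the same agents several times. The answers give unbiased estimates of the moments of the population of means, whatever the data distributions are. These moments locate the class while the membership of individual agents is still uncertain.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithm, and Section 5 states the upper and lower bounds. Section 6 evaluates them in three regimes. Section 7 treats classes with unequal means, and Section 8 lists open questions.

## 2 Related Work

The closest work is Asadi et al. (2022), whose model we keep. They suggest restricting each agent to a subset of its peers for scalability (their Remark 1), without analyzing the choice of subset. Our screening step combines this suggestion with their confidence-interval test. Later papers add differential privacy (Yakimenka et al., 2024) and estimated variances (Stankovic, 2026).

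Galante et al. (2025) remove the additive term $A$ by changing the communication model: agents talk to several neighbors per step and relay aggregates over a graph. Our lower bound does not apply to relaying. Their guarantees still begin after an identification phase, of length at least of order $(\sigma^2/\Delta^2)\ln(1+\sigma^2/\Delta^2)$. Section 6 gives regimes where we finish sooner without relaying.

Among works without this query constraint, Even et al. (2022) prove sample complexity lower bounds for personalized learning and match them when the distances between agents are known. Chakraborty and Maity (2026) study the cost of not knowing the biases of the sources. They include a separated case in which uninformative sources can be removed by a test. Our analysis also covers gaps that are too small for such a test. Estimation under mean-shift contamination (Kotekal and Gao, 2024; Diakonikolas et al., 2026) also locates a common mean without classifying the observations. That literature assumes a clean majority and noise of known form, and we assume neither.

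Several of our tools are classical:

- Polynomial approximation and moment-matching priors come from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019).
- Fitting a measure to unbiased moment estimates appears in Tian et al. (2017) and Wu and Yang (2020), and in localized form in Han et al. (2018).
- The proof of Theorem 4 adapts the change-of-measure argument behind Farrell's (1964) iterated-logarithm bound for sequential tests.

Our contribution is the sharp rate in the query model, together with an estimator that attains it for arbitrary sub-Gaussian distributions.

## 3 Problem Setting

Agent $l\in[A]$ receives i.i.d. samples $x_l^1,x_l^2,\dots$ from a distribution $\nu_l$ with mean $\mu_l$. The streams are independent. Each $\nu_l$ is $\sigma$-sub-Gaussian, meaning $\mathbb E e^{v(x_l^t-\mu_l)}\le e^{v^2\sigma^2/2}$ for all real $v$. The values of $A$ and $\sigma>0$ are known. We write $\bar x_l^t$ for the average of the first $t$ samples of $l$.

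Fix an agent $a$. At step $t$ it receives $x_a^t$, chooses one agent $l$, learns $\bar x_l^t$, and outputs an estimate $\mu_a^t$. Choosing $l=a$ amounts to skipping the query. A *strategy* may be adaptive and randomized.

**Definition 1 (Time complexity).** The time complexity of a strategy on an instance is the smallest integer $\tau\ge1$ such that
$$\mathbb P\big(\forall t\ge\tau:\ |\mu_a^t-\mu_a|\le\epsilon\big)\ge1-\delta .$$

**Definition 2 (Minimax time).** Let $\mathcal C_a=\{l:\mu_l=\mu_a\}$ be the class of $a$. For an integer $m\in[A]$ and $\Delta>0$, let $\mathcal I(m,\Delta)$ be the set of instances with $|\mathcal C_a|\ge m$ and $|\mu_l-\mu_a|\ge\Delta$ for all $l\notin\mathcal C_a$. The minimax time $\tau^\star(m,\Delta,\epsilon,\delta)$ is the minimum, over strategies, of the worst time complexity on $\mathcal I(m,\Delta)$.

Agents outside $\mathcal C_a$ need not form clusters, and agents inside it may have different distributions. Throughout, we use
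$$p=\frac mA,\quad V=\frac{\sigma^2}{\epsilon^2},\quad H=\frac{\sigma^2}{\Delta^2},\quad N=\max\{e,\min(A,H)\},\quad R=\max\Big\{e,\frac{\Delta}{p\epsilon}\Big\},$$
$$\Lambda=\min\Big\{\ln N,\ \frac{\ln^2R}{\ln N}\Big\}.$$
Our rate is $\Phi(\lambda)=\min\{V\lambda,\Psi(\lambda)\}$, where
$$\Psi(\lambda)=H\lambda+H\Lambda+\frac{V\lambda}m+\sqrt{\frac{V\lambda}p}+\min\Big(A,\frac\lambda p\Big).\tag{1}$$
The function $\Phi$ is nondecreasing, and $\Phi(K\lambda)\le K\Phi(\lambda)$ for $K\ge1$. The letters $c$ and $C$ denote positive universal constants.

## 4 Proposed Approach

### 4.1 Main Concepts

The algorithm works in epochs. An epoch has a length $u=2^j\ge8$ and a confidence exponent $\lambda\ge1$, and it occupies steps $u+1,\dots,2u$. It uses the anchor $z=\bar x_a^u$ and the scales
$$n=\min(A,u/2),\quad s=\frac\sigma{\sqrt u},\quad w=s\sqrt{2\lambda},\quad \rho=w+s\sqrt{2(\lambda+\ln n)},\quad B=2\rho,\quad\omega=\frac wB\le\frac14 .$$
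Here $n$ is the number of agents visited, $w$ is the radius of the local confidence interval, and $\rho$ is a screening radius. We rescale the means as $y_l=(\mu_l-z)/B$.

Two queries to $l$, at steps $t<t'$, reveal the average of the samples that $l$ received in between:
$$\frac{t'\bar x_l^{t'}-t\bar x_l^t}{t'-t}.$$
A product of $r$ such averages, rescaled and taken over disjoint blocks, is an unbiased estimate of $y_l^r$. In this way we will obtain estimates $S_0,\dots,S_k$ of the moments of the rescaled means. The parameters of this step are
$$q=\Big\lfloor\frac{\ln n}{24}\Big\rfloor,\quad k=4q+2,\quad b=\Big\lfloor\frac u{2(k+1)}\Big\rfloor,\quad n'=\min(n,b),\quad\gamma=\sqrt{\frac{2^{k+1}e^\lambda}{n'}}.$$
Since $u\ge\max(8,2e^{24q})\ge2(k+1)$, we have $b\ge1$ and
$$b\ge\frac u{4(k+1)},\qquad n'\ge\frac n{2(k+1)}.\tag{2}$$

**Definition 3 (Moment interval).** Let $J_{\rm in}=[-2\omega,2\omega]$ and $J_{\rm out}=\{y:2\omega\le|y|\le1\}$. A value $\theta\in[-\omega,\omega]$ is *plausible* if there are nonnegative measures $\pi_{\rm in}$ on $J_{\rm in}$ and $\pi_{\rm out}$ on $J_{\rm out}$ such that
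$$\int(y-\theta)\,d\pi_{\rm in}=0,\qquad\Big|\int y^r\,d(\pi_{\rm in}+\pi_{\rm out})-S_r\Big|\le\gamma\quad(0\le r\le k).$$
The *moment interval* $I$ is the smallest closed interval containing $z+B\theta$ for every plausible $\theta$. If no value is plausible, set $I=[z-w,z+w]$.

Thus $I\subseteq[z-w,z+w]$. It records where the mass near the anchor could be centered, given the estimated moments. Its definition involves none of $m$, $\Delta$ and $\epsilon$.

### 4.2 Algorithm

**Algorithm 1: Screen-and-Project, one epoch $(u,\lambda)$.**

1. **Screen.** Draw $l_1,\dots,l_n$ from $[A]$ uniformly without replacement. Query $l_i$ at step $u+i$, and *keep* $i$ if $|\bar x_{l_i}^{u+i}-z|\le\rho$. The *pilot* is the average of the kept answers, or $z$ if there are none.
2. **Probe.** For each kept $i\le n'$, query $l_i$ at steps $3u/2+rb+i$ for $r=0,\dots,k$. Compute the $k$ block averages between consecutive queries. Subtract $z$ and divide by $B$ to obtain $Y_{i,1},\dots,Y_{i,k}$. With the empty product equal to $1$, set
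$$S_r=\frac1{n'}\sum_{\text{kept }i\le n'}Y_{i,1}\cdots Y_{i,r}\qquad(0\le r\le k).$$
3. **Project.** Output the point $\hat\mu$ of $I$ closest to the pilot.

Because $n\le u/2$, $n'\le b$ and $(k+1)b\le u/2$, the algorithm makes at most one query per step and finishes by step $2u$.

The *anytime version* runs epochs $j=3,4,\dots$ with $u=2^j$ and $\lambda_j=\ln(9j^2/\delta)$. It reports the output of the last completed epoch, or $\bar x_a^t$ if there is none.

### 4.3 Baselines

**Local estimation.** Without queries, the time complexity is of order $1+V\ln(1/\delta)$.

**ColME.** Let $m=|\mathcal C_a|$, and let $\Delta$ be the smallest nonzero gap to $\mu_a$. Theorem 2 of Asadi et al. (2022) guarantees accuracy $\epsilon$, with failure probability at most $\delta/4$, after a time $\tau_{\rm ColME}$. Appendix D recalls its expression and checks that $\tau_{\rm ColME}\ge D/3$, where
$$D=H\ln\frac{(1+H)A}\delta+A+\frac Vm\ln\frac{(1+V)A}\delta.\tag{3}$$

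## 5 Theoretical Analysis

We first analyze one epoch on an instance of $\mathcal I(m,\Delta)$. Proofs are in the appendices. Let $M$ be the number of class members among $l_1,\dots,l_n$. Let $\pi^\star$ be the measure that puts mass $1/n'$ at $y_{l_i}$ for each kept $i\le n'$.

**Definition 4.** The event $E$ is the intersection of the following events.

- $E_1$: $|z-\mu_a|\le w$.
- $E_2$: $|\bar x_{l_i}^{u+i}-\mu_{l_i}|\le\rho-w$ for all $i\le n$.
- $E_3$: if $M\ge1$, the average screening answer of the $M$ class members is within $w/\sqrt M$ of $\mu_a$.
- $E_4$: for each $v\in\{n,n'\}$ with $vp\ge8\lambda$, at least $vp/2$ of $l_1,\dots,l_v$ are class members.
- $E_5$: $|S_r-\int y^rd\pi^\star|\le\gamma$ for $0\le r\le k$.

**Lemma 1.** We have $\mathbb P(E)\ge1-9e^{-\lambda}$. On $E_1\cap E_2$, every sampled class member is kept, and every kept agent $l$ satisfies $|y_l|\le1$ and $|\mu_l-\mu_a|\le B$.

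If $\Delta>B$, screening is therefore exact and the pilot averages only class members. For smaller gaps the pilot may be biased. The next lemma shows that the moment interval is then short.

**Lemma 2 (Localization by moments).** Assume that $E$ holds and $\Delta\ge6w$.

(i) The interval $I$ contains $\mu_a$.

(ii) Let $G=\frac12e^{q\Delta/(2B)}$. If $\Delta\le B$, $\ln n\ge48\lambda$ and $pG^2\ge24/\omega^2$, then every point of $I$ is within $B\sqrt{20/(pG^2)}$ of $\mu_a$.

By (i), projection onto $I$ cannot increase the error of the pilot. The algorithm thus gets the better of the two guarantees without knowing which one applies.

**Theorem 1 (One epoch).** On every instance of $\mathcal I(m,\Delta)$, if $u\ge10^6\,\Phi(\lambda)$, then
$$\mathbb P(|\hat\mu-\mu_a|>\epsilon)\le9e^{-\lambda}.$$

Our main result is that this rate cannot be improved.

**Theorem 2 (Optimal time complexity).** For all $1\le m\le A/2$, all $\sigma,\Delta,\epsilon>0$ and all $0<\delta\le1/16$,
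$$c\,\big(1+\Phi(\ln\tfrac1\delta)\big)\ \le\ \tau^\star(m,\Delta,\epsilon,\delta)\ \le\ C\,\big(1+\Phi(\ln\tfrac1\delta)\big).$$
The lower bound holds even for Gaussian data of known variance, and even if accuracy is required at only one prescribed step.

Each term of (1) is a separate obstacle to beating local estimation.

- $H\lambda$: the agent must use its own samples to decide which cluster is its own.
- $H\Lambda$: agents outside the class can mask a small shift of the class mean.
- $V\lambda/m$: the class must have collected enough samples.
- $\sqrt{V\lambda/p}$: in $t$ steps, the agent meets about $pt$ class members, each holding at most $t$ samples.
- $\min(A,\lambda/p)$: the agent must meet at least one class member.

The upper bound in Theorem 2 uses $m$, $\Delta$ and $\epsilon$ to choose the epoch. The anytime version needs only $A$, $\sigma$ and $\delta$, as ColME does.

**Theorem 3 (Anytime guarantee).** Let $\delta\le1/16$. For all $m,\Delta,\epsilon$ and every instance of $\mathcal I(m,\Delta)$, the anytime version has time complexity at most $C(1+\Phi(\lambda^+))$, where
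$$\lambda^+=\ln\tfrac1\delta+\ln\ln\big(e+\Phi(\ln\tfrac1\delta)\big).$$
With $m$ and $\Delta$ as in Section 4.3, this bound is $O(\tau_{\rm ColME})$.

For $\delta=1/16$ and $\epsilon\ge\sigma/A$, Theorem 3 is within a factor $O(\ln\ln A)$ of Theorem 2. No single strategy has a smaller worst-case factor on this range.

**Theorem 4 (Price of adaptation).** Let $\delta=1/16$ and let $A$ be large enough. For every strategy there are $m\le A/2$, $\Delta>0$, $\epsilon\ge\sigma/A$ and an instance of $\mathcal I(m,\Delta)$ on which its time complexity exceeds $c\,(\ln\ln A)\,\tau^\star(m,\Delta,\epsilon,\delta)$.

## 6 Illustrative Regimes

The table evaluates the bounds, up to constants, for $\sigma=1$, $\delta=1/16$, $m=A/2$ and $A\to\infty$.

| $\Delta$ | $\epsilon$ | Local | ColME guarantee | $\tau^\star$ |
|---|---|---|---|---|
| $1$ | $A^{-1/2}$ | $A$ | $A$ | $\sqrt A$ |
| $A^{-1/2}$ | $\Delta e^{-(\ln A)^{1/2}}$ | $Ae^{2(\ln A)^{1/2}}$ | $A\ln A$ | $A$ |
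| $A^{-1/2}$ | $\Delta e^{-(\ln A)^{3/4}}$ | $Ae^{2(\ln A)^{3/4}}$ | $A\ln A$ | $A\sqrt{\ln A}$ |

The gain in the first row comes from visiting fewer agents. In the other two it comes from the moment interval. There, the identification time in the guarantees of Galante et al. (2025) is also of order $A\ln A$. All three improvements survive the $\ln\ln A$ loss of the anytime version.

In the second row, estimation succeeds at a time $t=O(H)$. For Gaussian data, any test between $\mu_l=\mu_a$ and $\mu_l=\mu_a+\Delta$ at time $t$ has total error probability at least $\frac12e^{-t/(2H)}$, by inequality (7) below. So the agent can beat local estimation by an unbounded factor while this error is still bounded away from zero.

## 7 Extension to Imperfect Classes

Asadi et al. also consider the class $\mathcal C_{\eta,a}=\{l:|\mu_l-\mu_a|\le\eta\}$ for a known radius $\eta$. The target is then the average $\mu_{\eta,a}$ of the means in this class. The time in their Theorem 4 is at least $V$, however large the class is. Our screening step gives a speed-up here too.

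Let $m=|\mathcal C_{\eta,a}|$, and suppose that every other mean is at distance at least $\eta+\Delta$ from $\mu_a$. Run the Screen step with radius $\rho+\eta$, and output the pilot.

**Theorem 5.** This estimate is within $\epsilon$ of $\mu_{\eta,a}$ with probability at least $1-9e^{-\lambda}$, provided that
$$u\ge10^6\Big[H(\lambda+\ln N)+\frac{V\lambda}m+\sqrt{\frac{V\lambda}p}+\min\Big\{A,\Big(1+\frac{\eta^2}{\epsilon^2}\Big)\frac\lambda p\Big\}\Big].$$

We do not claim that this bound is optimal.

## 8 Conclusion

We have determined the minimax time complexity of online personalized mean estimation, and shown that adapting to unknown parameters costs an iterated logarithm. Three questions remain.

**Practical constants.** Our constants are large, and the analysis uses the moment interval only for enormous populations. The results describe orders of growth. We ran no experiments and do not claim to outperform ColME at moderate sizes.

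**Nearly homogeneous populations.** Our upper bounds hold for every $m$, but the lower bound assumes $m\le A/2$. Smaller times may be possible when almost every agent is known to be in the class.

**Richer communication.** We leave open the optimal time when agents can relay aggregates.

## Appendix A. Proofs of Lemmas 1 and 2

We use the fact that the Chernoff and Hoeffding bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4).

We also use the Chebyshev polynomials $T_q$. They satisfy $T_{q+1}(\xi)=2\xi T_q(\xi)-T_{q-1}(\xi)$ and $|T_q|\le1$ on $[-1,1]$. On $[1,\infty)$ they are nondecreasing, and
$$\tfrac12\big(\xi+\sqrt{\xi^2-1}\big)^q\le T_q(\xi)\le\big(\xi+\sqrt{\xi^2-1}\big)^q.\tag{4}$$

**Proof of Lemma 1.** Given the sampled labels, $z$ and each screening answer are $s$-sub-Gaussian, and the answers are mutually independent. Hence each of $E_1,E_2,E_3$ fails with probability at most $2e^{-\lambda}$. For $E_2$ this uses a union bound over $i\le n$.

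Fewer than $vp/2$ class members appear in $v$ draws with probability at most $e^{-vp/8}$. So $E_4$ fails with probability at most $2e^{-\lambda}$.

On $E_1\cap E_2$, the answer of a class member is within $(\rho-w)+w$ of $z$, so it is kept. A kept agent has $|\mu_l-z|\le2\rho-w$. This gives $|y_l|\le1$ and $|\mu_l-\mu_a|\le B$.

Now condition on the labels and on all samples up to step $3u/2$, and assume $E_1\cap E_2$. The $Y_{i,r}$ use disjoint sets of later samples, so they are independent, with means $y_{l_i}$. By (2) and $B^2\ge s^2(16+8\ln n)$,
$$\operatorname{Var}Y_{i,r}\le\frac{\sigma^2}{bB^2}\le\frac{4(k+1)}{16+8\ln n}\le1 .$$
Thus $\mathbb EY_{i,r}^2\le2$. It follows that $S_r$ has mean $\int y^rd\pi^\star$ and variance at most $2^r/n'$, and $S_0$ is exact. By Chebyshev's inequality, $E_5$ fails with conditional probability at most $\sum_{r=1}^k2^r/(n'\gamma^2)\le e^{-\lambda}$. The failure probabilities sum to $9e^{-\lambda}$. ∎

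**Proof of Lemma 2.** (i) We have $|y_a|\le\omega$. A kept agent outside the class has $5\omega\le|y_l|\le1$. Let $\pi_{\rm in}$ be the part of $\pi^\star$ carried by class members, and let $\pi_{\rm out}$ be the rest. By $E_5$, this pair shows that $y_a$ is plausible.

(ii) Put $h=\ln n\ge48$ and $d=\Delta/B\in[6\omega,1]$. Use the variable $x=y-y_a$, and define
$$g(x)=\frac{4+d^2-2x^2}{4-d^2},\qquad Q(x)=T_q(g(x)).$$

*Values of $Q$.* For $d\le|x|\le2$ we have $|g|\le1$, and hence $|Q|\le1$. For $y\in J_{\rm in}$ we have $|x|\le3\omega\le d/2$, so $1+3d^2/8\le g(x)\le g(0)$. By (4) and the inequality $\ln(1+\frac{\sqrt3}2d)\ge d/2$ on $[0,1]$,
$$G\le Q(x)\le Q(0)\qquad(y\in J_{\rm in}).\tag{5}$$

*Coefficients of $Q$.* Let $\|\cdot\|$ be the sum of the absolute coefficients of a polynomial in $y$. This norm is submultiplicative. Since $|y_a|\le1/4$, we have $\|x^2\|\le2$ and $\|g\|\le3$. The Chebyshev recursion then gives $\|Q\|\le7^q$. So $Q^2$ and $x^2Q^2$ have degree at most $k$ and norm at most $2\cdot49^q$.

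Let $\theta$ be plausible, with witness $\pi=\pi_{\rm in}+\pi_{\rm out}$. The moments of $\pi$ and $\pi^\star$ of orders $0,\dots,k$ differ by at most $2\gamma$. Also $k+1\le h/4$, so (2) gives $n'\ge n/h$. For each of $Q^2$ and $x^2Q^2$, the integrals under $\pi$ and $\pi^\star$ therefore differ by at most
$$4\gamma\,49^q\le12\cdot196^q\sqrt{e^\lambda/n'}\le12\sqrt h\,e^{(0.22+1/96-1/2)h}\le1.\tag{6}$$

*Mass of the class.* The hypothesis gives $p\ge G^{-2}\ge e^{-q}\ge e^{-h/24}$. Hence $n'p\ge e^{23h/24}/h\ge h\ge8\lambda$. By $E_4$ and Lemma 1, $\pi^\star(\{y_a\})\ge p/2$. The rest of $\pi^\star$ has mass at most $1$ and lies in $\{d\le|x|\le2\}$. With (6), we obtain
$$\int x^2Q^2\,d\pi\le5,\qquad\int Q^2\,d\pi\ge\frac p2Q(0)^2-1 .$$

*Conclusion.* On $J_{\rm out}$ we have $|x|\ge\omega$, so $\int Q^2d\pi_{\rm out}\le5/\omega^2$. By (5) and $pG^2\ge24/\omega^2$,
$$Q(0)^2\,\pi_{\rm in}(J_{\rm in})\ge\int Q^2d\pi_{\rm in}\ge\frac p2Q(0)^2-\frac6{\omega^2}\ge\frac p4Q(0)^2 .$$
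Thus $\pi_{\rm in}$ has mass at least $p/4$, and $\theta$ is its barycenter. Jensen's inequality and (5) give
$$(\theta-y_a)^2\le\frac{\int x^2d\pi_{\rm in}}{\pi_{\rm in}(J_{\rm in})}\le\frac{5/G^2}{p/4}.$$
This holds for every plausible $\theta$, which proves the claim. ∎

## Appendix B. Proof of Theorem 1

We show that $|\hat\mu-\mu_a|\le\epsilon$ on $E$. Both points lie in $[z-w,z+w]$, so we may assume $\epsilon<2w$, that is, $u<8V\lambda$. The hypothesis then gives $u\ge10^6\Psi(\lambda)$. Put $h=\ln n$ and
$$L=\frac uH=\frac{\Delta^2}{s^2}\ge10^6(\lambda+\Lambda).$$
In particular $\Delta\ge6w$, so $\mu_a\in I$ by Lemma 2(i).

**Case 1: $\Delta>B$.** By Lemma 1, the kept agents are exactly the $M$ sampled class members. If $M\ge1$, the squared error of the pilot is at most $w^2/M=2\sigma^2\lambda/(uM)$.

- If $n=A$, then $M\ge m$. The bound is at most $\epsilon^2$ because $u\ge2V\lambda/m$.
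- If $n=u/2<A$, then $u\ge10^6\min(A,\lambda/p)$ forces $u\ge10^6\lambda/p$. By $E_4$, $M\ge up/4$. The bound is at most $8\sigma^2\lambda/(u^2p)\le\epsilon^2$.

Projection onto $I$ does not increase the error.

**Case 2: $\Delta\le B$.** Since $B^2\le32s^2(\lambda+h)$, we have $10^6\lambda\le L\le32(\lambda+h)$. Hence $h\ge48\lambda$. Substituting this into the definition of $B$ gives $B\le4s\sqrt h$, so $L\le16h$.

From $n=\min(A,LH/2)$, $L\ge2$ and $n\ge e$, we get $N\le n\le LN$. Therefore
$$L\le16\ln N+16\ln L\le16\ln N+L/2,$$
so $L\le32\ln N$. As $L\ge10^6\Lambda$, we must have $\Lambda<\ln N$. Thus $\Lambda=\ln^2R/\ln N\ge\ln^2R/h$.

Let $d=\Delta/B\ge\frac14\sqrt{L/h}$. Using $q\ge h/48$ and $\ln h\le\sqrt h$,
$$qd\ge\frac{\sqrt{Lh}}{192}\ge5\max(\sqrt h,\ln R)\ge\ln(hR^2).$$
On the other hand,
$$\frac{384B^2}{p\epsilon^2}=\frac{384}{d^2}\cdot\frac{\Delta^2}{p\epsilon^2}\le\frac{6144\,h}L\,R^2\le hR^2 .$$
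Together these give $pG^2=pe^{qd}/4\ge96B^2/\epsilon^2$. This is at least $24/\omega^2$ because $\epsilon<2w$. Lemma 2(ii) now bounds the error by $\epsilon\sqrt{20/96}$. ∎

## Appendix C. Proof of Theorem 2

For the upper bound, take $\lambda=\ln(9/\delta)\le2\ln(1/\delta)$. Run the first epoch with $u\ge\max(8,10^6\Phi(\lambda))$, and keep its output forever. Theorem 1 gives the claim.

The lower bound uses a pair of priors that hides the location of the class. We construct it first.

**Lemma 3.** Let $0<\theta<g\le U/2$ and $0<\alpha\le3/4$, and let $q\ge1$ be an integer. Suppose that $\alpha(\theta/g)e^{3qg/U}\le1/4$. Then there is a probability measure with mass $\alpha$ at $\theta$, with its remaining mass on $\{g\le|x|\le U\}$, and whose odd moments of order at most $2q+1$ vanish.

*Proof.* Let $P(v)=T_q\big((U^2+g^2-2v)/(U^2-g^2)\big)$. Let $g^2=v_0<\dots<v_q=U^2$ be its alternation points, so that $P(v_i)=(-1)^i$.

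The Lagrange weights $c_i=\prod_{j\ne i}(\theta^2-v_j)/(v_i-v_j)$ have sign $(-1)^i$. They satisfy $\sum_ic_if(v_i)=f(\theta^2)$ for every polynomial $f$ of degree at most $q$. By (4),
$$\sum_i|c_i|=P(\theta^2)\le P(0)\le\Big(\frac{U+g}{U-g}\Big)^q\le e^{3qg/U}.$$

Put mass $\alpha\theta|c_i|/\sqrt{v_i}$ at $-(-1)^i\sqrt{v_i}$. These masses sum to at most $1/4$. For $r\le q$, they contribute $-\alpha\theta\sum_ic_iv_i^r=-\alpha\theta^{2r+1}$ to the moment of order $2r+1$. This cancels the contribution of the atom at $\theta$. Split the unused mass equally between $\pm U$. ∎

From now on, all distributions are Gaussian with variance $\sigma^2$, and $\lambda=\ln(1/\delta)\ge\ln16$. Consider a strategy that is $\epsilon$-accurate at a step $t\ge1$, with probability at least $1-\delta$, on all such instances of $\mathcal I(m,\Delta)$. We may assume
$$t<V\lambda/5400,$$
since otherwise we are done. We show that $t$ is then at least $1/3600$ times each of the five terms of (1).

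For finite measures, write $\operatorname{aff}(P,Q)=\int\min(dP,dQ)$. This is a lower bound on the sum of the two error probabilities of any test. For probability measures, the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that
$$\operatorname{aff}(P,Q)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{7}$$

**Step 1: removing adaptivity.** Put $\theta=3\epsilon/2$ and $n=\min(t,A-1)$, and number the peers of $a$ from $1$ to $A-1$. Consider two priors, indexed by $\pm$, under which $\mu_a=\pm\theta$ and the means of the peers are exchangeable. Let $\mathcal G$ be the event that the instance lies in $\mathcal I(m,\Delta)$. Let $X=(\bar x_1^t,\dots,\bar x_n^t)$, and define the sub-probability measures $P_\pm=\mathbb P_\pm(X\in\cdot\,,\ \mathcal G)$. We claim that
$$\operatorname{aff}(P_+,P_-)\le e^{-\lambda/3}<\tfrac12.\tag{8}$$

Condition on the unordered collection of the peers' (mean, stream) pairs, which determines $\mathcal G$. By exchangeability, a label queried for the first time carries a pair that is uniform among the unused ones. We may therefore serve the $i$-th distinct peer requested by the strategy with the stream of peer $i$. This does not change the joint law of the output and $\mathcal G$.

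Given their average, the law of $t$ Gaussian samples does not depend on their mean. So the output can be simulated from $(\bar x_a^t,X)$ and independent randomness, by the same rule under both priors. Under each prior, $\bar x_a^t$ is independent of $X$ and $\mathcal G$.

The sign of the output is a test between the two priors. Under each prior, the probability that $\mathcal G$ holds and the test errs is at most $\delta$. The affinity of product measures is at least the product of the affinities. Applying (7) to $\bar x_a^t$ gives
$$2\delta\ge\tfrac12e^{-9t/(2V)}\operatorname{aff}(P_+,P_-).$$
Since $4\le e^{\lambda/2}$ and $9t/(2V)\le\lambda/6$, inequality (8) follows.

**Step 2: the last three terms.** Give the mean $\mu_a$ to a uniformly random set of $m-1$ peers, and the mean $\theta+\Delta$ to the others. Then $\mathcal G$ always holds. Let $M$ be the number of class members among the first $n$ peers, so that $\mathbb EM\le\min(m,tp)$. By joint convexity of the divergence,
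$$\mathrm{KL}(P_+,P_-)\le\frac{9t}{2V}\min(m,tp).$$
By (7) and (8), this divergence is at least $\lambda/3-\ln2\ge\lambda/12$. Hence
$$t\ge\frac{V\lambda}{54m},\qquad t\ge\sqrt{\frac{V\lambda}{54p}}.$$
The first inequality and our assumption on $t$ also give $m>100$.

Given $M=0$, the two laws of $X$ coincide. If $t\le A/4$, then, using $p\le1/2$,
$$\operatorname{aff}(P_+,P_-)\ge\mathbb P(M=0)=\prod_{i=0}^{t-1}\Big(1-\frac{m-1}{A-1-i}\Big)\ge\Big(1-\frac{4p}3\Big)^t\ge e^{-3pt}.$$
By (8), $t\ge\lambda/(9p)$ in this case. So $t\ge\frac19\min(A,\lambda/p)$ in all cases.

**Step 3: the term $H\lambda$.** Let $\Delta'=\max(\Delta,3\epsilon)$. Fix $m-1$ peers with mean $0$, and give the other $A-m\ge m$ peers the mean $\Delta'$. Both $\mu_a=0$ and $\mu_a=\Delta'$ give instances of $\mathcal I(m,\Delta)$, and they differ only in the stream of $a$.

By (7), $2\delta\ge\frac12e^{-t\Delta'^2/(2\sigma^2)}$, so $t\ge\sigma^2\lambda/\Delta'^2$. As $t<V\lambda/9$, we conclude that $\Delta>3\epsilon$ and $t\ge H\lambda$.

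**Step 4: the term $H\Lambda$.** Let $L=t/H\ge1$ and $h=\ln N$. Suppose, for a contradiction, that $L<\Lambda/3600$. The definition of $\Lambda$ gives
$$\Lambda\le h,\qquad\Lambda h\le\ln^2R,\qquad\Lambda\le\ln R .$$
So $h$ and $\ln R$ exceed $3600$, and $R=\Delta/(p\epsilon)$. Moreover $n\le\min(A,LH)\le LN\le e^{2h}$.

Choose units in which $\sigma/\sqrt t=1$. Then $\Delta=\sqrt L$ and $\theta<\Delta/2$. Apply Lemma 3 with
$$g=2\Delta,\qquad U=\sqrt h,\qquad\alpha=3p/2,\qquad q=\lceil4h\rceil\le5h .$$
Its hypotheses hold, because $g/U\le1/30$ and
$$\frac{\alpha\theta}ge^{3qg/U}\le\frac9{8R}e^{30\sqrt{Lh}}\le\frac9{8\sqrt R}\le\frac14 .$$
Let $\pi_+$ be the resulting measure, and let $\pi_-$ be its reflection about $0$. Their even moments agree by symmetry, so all their moments agree up to order $2q$. Under prior $\pm$, draw the means of the peers i.i.d. from $\pi_\pm$.

Every peer outside the class is at distance at least $\Delta$ from $\mu_a$. The number of peers in the class is binomial, with mean at least $3m/2-1$ and variance at most $3m/2$. By Chebyshev's inequality, $\mathbb P_\pm(\mathcal G^c)\le6/m<0.06$.

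The coordinates of $X$ are i.i.d. with density $f_\pm=\pi_\pm*\varphi$, where $\varphi$ is the standard normal density. We use the Hermite expansion $\varphi(v-x)/\varphi(v)=\sum_r\mathrm{He}_r(v)x^r/r!$ and the orthogonality relation $\int\mathrm{He}_r\mathrm{He}_{r'}\varphi=r!\,\mathbf 1_{r=r'}$. They give
$$\int\frac{(f_+-f_-)^2}\varphi=\sum_{r>2q}\frac{\big(\int x^rd(\pi_+-\pi_-)\big)^2}{r!}\le4\sum_{r>2q}\Big(\frac{eh}r\Big)^r\le4\sum_{r>2q}e^{-r}\le4e^{-8h}.$$
By Cauchy–Schwarz, the total variation distance between $f_+$ and $f_-$ is at most $e^{-4h}$. The two laws of $X$ are thus at distance at most $ne^{-4h}\le e^{-2h}$. Restricting them to $\mathcal G$ gives
$$\operatorname{aff}(P_+,P_-)\ge1-e^{-2h}-0.12>\tfrac12,$$
which contradicts (8). Hence $t\ge H\Lambda/3600$.

Steps 2–4 give $t\ge\Psi(\lambda)/18000$. Since also $t\ge1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

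Let $F=e+\Phi(\ln\frac1\delta)$ and $F^+=e+\Phi(\lambda^+)$. Then $F^+\le F(1+\ln\ln F)\le F^2$.

Consider an epoch with $u=2^j=KF^+$ and $K\ge10^8$. We have $j\le3(1+\ln K)\ln F$, so $\lambda_j\le(7+2\ln K)\lambda^+$. It follows that
$$10^6\Phi(\lambda_j)\le10^6(7+2\ln K)F^+\le u .$$
By Theorem 1, this epoch fails with probability at most $\delta/j^2$. These probabilities sum to less than $\delta$. The estimate at a step $t\ge16$ comes from an epoch with $u>t/4$. So the time complexity is at most $\lceil4\cdot10^8F^+\rceil$.

**Comparison with ColME.** Let $n(x)$ be the smallest positive integer $n$ such that
$$x>\sigma\sqrt{\tfrac2n\big(1+\tfrac1n\big)\ln\big(8A\sqrt{n+1}/\delta\big)} .$$
Asadi et al. define $\tau_{\rm ColME}=\max\{\zeta,\ n(\epsilon)/m+(m-1)/2\}$, where
$$\zeta=n(\Delta/4)+A-1-\#\big\{l\notin\mathcal C_a:\ n(\Delta/4)>n(|\mu_l-\mu_a|/4)+A-1\big\}.$$
The counted set has at most $A-1$ elements, and it is empty unless $n(\Delta/4)>A$. Hence $\zeta\ge\max\{n(\Delta/4),A\}$.

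The definition of $n(x)$ gives $n(x)>\sigma^2/x^2$. Substituting this back into the definition gives $n(x)\ge(\sigma^2/x^2)\ln\big((1+\sigma^2/x^2)A/\delta\big)$. So $\tau_{\rm ColME}$ dominates each term of (3), and $\tau_{\rm ColME}\ge D/3$.

In the other direction, $\sqrt{V\lambda/p}\le V\lambda/m+A$ and $\Lambda\le1+\ln A$. Thus
$$\Phi(\lambda)\le H(\lambda+1+\ln A)+2V\lambda/m+2A .$$
This gives $F=O(D)$ and $\Phi(\lambda^+)\le O(D)+(H+2V/m)\ln F$. Finally, apply $\ln F\le\ln(1+v)+F/(1+v)$ with $v=H$ and with $v=V$. Both $H\ln F$ and $(V/m)\ln F$ are then at most $D+F$, so $\Phi(\lambda^+)=O(D)$. Running our algorithm with risk $\delta/4$, to match the ColME guarantee, changes only the constants. ∎

## Appendix E. Proof of Theorem 4

Take $\sigma=1$ and Gaussian data. Suppose that a strategy has time complexity at most $K\tau^\star$, with $K\ge1$, on all the instances and parameters in the statement. By Theorem 2, there is a universal $C_0\ge1$ such that
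$$\tau^\star(\lfloor A/2\rfloor,1,1/A,\delta)\le C_0A,\qquad\tau^\star(1,d,d/3,\delta)\le C_0/d^2\quad(d\le1).$$
Let $\kappa=\lceil C_0K\rceil$, and let $J$ be the largest integer with $(4\kappa)^J\le A/9$. For $0\le i\le J$, put
$$t_i=\kappa A(4\kappa)^i,\qquad d_i=\sqrt{\kappa/t_i}\in[3/A,1].$$

Under $\mathbb P_0$, all means are $0$. This instance belongs to $\mathcal I(\lfloor A/2\rfloor,1)$. Under $\mathbb P_i$, for $1\le i\le J$, the mean of $a$ is $d_i$ and all other means are $0$. This instance belongs to $\mathcal I(1,d_i)$.

For $1\le i\le J$, let $W_i=\{\mu_a^{t_i}>1/A\}$ and $F_i=W_i\setminus\bigcup_{1\le j<i}W_j$. The assumed guarantees imply
$$\mathbb P_0\Big(\bigcup_iW_i\Big)\le\frac1{16},\qquad\mathbb P_i(W_i)\ge\frac{15}{16}.$$

Up to step $t$, the divergence between $\mathbb P_i$ and $\mathbb P_0$ is at most $td_i^2/2$. At $t=t_{i-1}$ this equals $1/8$, so Pinsker's inequality gives $\mathbb P_i(\bigcup_{j<i}W_j)\le\frac1{16}+\frac14$. Hence $\mathbb P_i(F_i)\ge1/2$.

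At $t=t_i$, the data processing inequality gives
$$\frac\kappa2\ge\mathbb P_i(F_i)\ln\frac1{\mathbb P_0(F_i)}-\ln2,$$
so $\mathbb P_0(F_i)\ge e^{-\kappa}/4$. The $F_i$ are disjoint, and therefore $J\le e^\kappa$. By maximality of $J$,
$$\ln(A/9)\le(e^\kappa+1)\ln(4\kappa).$$
For large $A$ this forces $\kappa\ge\frac12\ln\ln A$, and so $K\ge(\ln\ln A)/(4C_0)$. ∎

## Appendix F. Proof of Theorem 5

Here $L=u/H\ge10^6(\lambda+\ln N)$. The start of Case 2 in Appendix B shows that $\Delta\le B$ would imply $L\le32\ln N$. Hence $\Delta>B$.

On $E_1\cap E_2$, every sampled member of $\mathcal C_{\eta,a}$ is kept, and every kept agent satisfies $|\mu_l-\mu_a|\le\eta+B<\eta+\Delta$. So the kept agents are exactly the $M$ sampled members. Except with probability $2e^{-\lambda}$, the average of their answers is within $w/\sqrt M$ of the average of their means.

If $n=A$, then $M=m$ and the average of their means is $\mu_{\eta,a}$. Since $w/\sqrt m\le\epsilon$, we are done.

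Otherwise $n=u/2<A$, and the hypothesis forces $u\ge10^6(1+\eta^2/\epsilon^2)\lambda/p$. Except with probability $e^{-\lambda}$, we have $M\ge up/4$, and then $w/\sqrt M\le\epsilon/2$.

Given $M$, the sampled members form a uniform subset of a class whose means lie in an interval of length $2\eta$. By Hoeffding's inequality, their average mean is within $\eta\sqrt{2\lambda/M}\le\epsilon/2$ of $\mu_{\eta,a}$, except with probability $2e^{-\lambda}$. Together with $E_1$ and $E_2$, the failure probabilities sum to at most $9e^{-\lambda}$. ∎
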